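# Sharp Last-Iterate Rates for the Distributed Event-Triggered Subgradient Method With Nonidentical Compact Constraints in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies the event-triggered projected subgradient algorithm of Li and Mu in a fixed dimension, with convex costs, compact convex local constraint sets, and balanced, uniformly jointly connected digraphs. The local sets may differ, and no constraint qualification is imposed. Firstly, for step-sizes that vary by a bounded factor on $[L/2,L]$, the objective error of every agent at time $L$ is bounded in terms of one scalar function of the problem, its penalty gap. The same function gives a lower bound for the largest error on $[L/2,L]$. Secondly, for the step-size $1/\sqrt{l+1}$ and thresholds $O(1/l)$, the absolute objective error of the states is shown to be $O(1/\sqrt L)$ if and only if the problem has Lagrange multipliers. This removes both the averaging and the logarithm from the known rate for a common constraint set. When there are no multipliers, the order of the largest error on $[L/2,L]$ is determined for each problem. Finally, examples show that the constant must be exponential in the dimension and that the states need not have a single limit.

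**INDEX TERMS** Distributed optimization, event-triggered communication, general step-size, last iterate, nonidentical constraints, Lagrange multipliers.

## I. INTRODUCTION

In distributed optimization, a group of agents minimizes a sum of private costs over an intersection of private constraint sets. A basic method lets each agent combine the messages of its neighbors, take a subgradient step, and project onto its own set [1], [2]. Li and Mu [3] analyzed an event-triggered version on time-varying balanced digraphs. Their main result [3, Theorem 3] asserts convergence to a minimizer at the rate $O(\ln L/\sqrt L)$, for the step-size $1/\sqrt{l+1}$ and thresholds of order $1/(l+1)$. The rate is derived for a weighted average of past states, and the proof uses one constraint set common to all agents. We ask how accurate the current state of an agent is, also when the local sets differ.

### A. GENERAL STEP-SIZE

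The analysis in [2] requires square summable step-sizes. Wang, Lin, Ren and Song [4] removed this requirement under exact communication. Their rate concerns the best recorded value in the unconstrained case.

### B. LAST ITERATE

For the centralized method with step-size $1/\sqrt l$, the last iterate has error $O(\ln L/\sqrt L)$ [5], and the logarithm is needed when the dimension may grow with $L$ [6]. Beretta, Cesari, Colomboni and Paudice [7] proved that, for a constant step-size, the logarithm can be replaced by the dimension. An extension to decreasing step-sizes is reported in [7, Section 2].

For networks, Wu, Yin, Dai and Wang [8] obtain $O(\ln L/\sqrt L)$ at the last local iterate, and $O(1/\sqrt L)$ with a schedule that depends on the final time. They allow stochastic subgradients, and assume a common constraint set and a fixed undirected graph. They also review an earlier $O(\ln L/\sqrt L)$ bound on time-varying digraphs.

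### C. NONIDENTICAL CONSTRAINTS

Convergence with different local sets is studied in [2], [4], [9]. Mai and Abed [10] give rates for running averages under a regularity condition on the sets. Romao et al. [11] obtain $O(\ln L/\sqrt L)$ for a variant that also exchanges subgradients. To our knowledge, no last-iterate rate has been published for different local sets without a constraint qualification, nor a necessary and sufficient condition for the rate $1/\sqrt L$.

### D. EVENT-TRIGGER MECHANISM

The edge-based trigger used in [3] goes back to Kajiyama, Hayashi and Takai [12]. Kim and Choi [13] prove $O(\ln L/\sqrt L)$ for averaged iterates of an unconstrained event-triggered gradient-push method.

We leave the algorithm of [3] unchanged. For convex costs, compact convex local sets, and balanced, uniformly jointly connected digraphs, the contributions are as follows.

1) For step-sizes varying by a bounded factor on $[L/2,L]$, we prove upper and lower bounds on the objective error of the states in terms of the same penalty gap. Both hold for every problem (Theorems 2 and 3).

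2) With the parameters of [3], the absolute objective error of the states is $O(1/\sqrt L)$ exactly when Lagrange multipliers exist, as they always do for a common set. Otherwise we find the order of its maximum on $[L/2,L]$. For symmetric weights or broadcast triggers, thresholds $O(1/\sqrt l)$ suffice (Theorem 4).

3) The constant in the upper bound is exponential in the dimension, and this is unavoidable (Example 3). The single-limit assertion of [3, Theorem 3] can fail when the minimizer is not unique (Example 4), so we replace it by convergence to the optimal set (Theorem 1).

Several ideas are borrowed. Comparison with a past iterate comes from [5], and counting obtuse directions from the last iterate comes from [7]. The penalty interpretation is familiar from [14], [15], and the link between exact penalties and multipliers is classical [16]. The main new tool is Lemma 3, which permits comparison with past iterates that are infeasible.

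Section II sets up the problem and the algorithm. Section III proves the main results, Section IV gives the examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. ALGEBRAIC GRAPH THEORY

At time $l\ge0$, the $N$ agents form a digraph with weights $a_{ij}(l)\ge0$ and $a_{ii}(l)=0$. For a gain $h>0$, put
$$w_{ij}(l)=ha_{ij}(l)\quad(i\ne j),\qquad w_{ii}(l)=1-h\sum_ja_{ij}(l).$$

*Assumption 1:* Each digraph is balanced, that is, $\sum_ja_{ij}(l)=\sum_ja_{ji}(l)$ for all $i$. For some $\mu>0$, every $w_{ii}(l)$ and every nonzero $w_{ij}(l)$ is at least $\mu$. For some integer $B$, the union of any $B$ consecutive digraphs is strongly connected.

Thus $[w_{ij}(l)]$ is doubly stochastic. Up to the value of $B$, these are the graph conditions of [3].

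### B. CONVEX OPTIMIZATION

The projection onto a closed convex set $\mathcal C$ satisfies
$$\langle P_{\mathcal C}[z]-z,\;P_{\mathcal C}[z]-w\rangle\le0,\qquad w\in\mathcal C.\tag{1}$$
For $x\in\mathcal C$, the normal cone is $N_{\mathcal C}(x)=\{\nu:\langle\nu,w-x\rangle\le0\ \forall w\in\mathcal C\}$. It contains every subgradient of $\operatorname{dist}(\cdot,\mathcal C)$ at $x$. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials [17, Theorem 23.8].

### C. PROBLEM FORMULATION

The agents solve
$$\text{minimize } f(x)=\sum_{i=1}^Nf_i(x)\quad\text{subject to } x\in\mathcal X=\bigcap_{i=1}^N\mathcal X_i.\tag{2}$$

*Assumption 2:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, and $\mathcal X\ne\emptyset$.

Let $f^*$ be the optimal value and $\mathcal X^*$ the optimal set. Fix a closed ball $\Omega$, of diameter $D$, whose interior contains all the $\mathcal X_i$ and the initial states. Let $G>0$ bound the norms of all subgradients of the $f_i$ on $\Omega$. Write
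$$\Delta(x)=f(x)-f^*,\qquad d_i(x)=\operatorname{dist}(x,\mathcal X_i),\qquad R(x)=\Big(\sum_id_i(x)^2\Big)^{1/2}.$$
Note that $\Delta$ may be negative outside $\mathcal X$.

*Definition 1:* Problem (2) *has multipliers* if there are $x^*\in\mathcal X^*$ and $\nu_i\in N_{\mathcal X_i}(x^*)$ with $-\sum_i\nu_i\in\partial f(x^*)$.

Multipliers exist if the $\mathcal X_i$ coincide, are all polyhedral, or have a common relative interior point [17, Corollary 23.8.1].

*Definition 2:* The *penalty gap* of (2) is
$$\delta(\theta)=\max_{x\in\Omega}\Big\{f^*-f(x)-\frac{R(x)^2}{\theta}\Big\},\qquad\theta>0.\tag{3}$$

*Lemma 1:* Let Assumption 2 hold.

(a) $\delta$ is nonnegative and nondecreasing, $\delta(\theta)/\theta$ is nonincreasing, and $\delta(\theta)\to0$ as $\theta\to0$.

(b) If (2) has multipliers and $\Lambda^2=\sum_i\|\nu_i\|^2$, then $\delta(\theta)\le\Lambda^2\theta/4$.

(c) If (2) has no multipliers, then $\delta(\theta)/\theta\to\infty$ as $\theta\to0$.

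*Proof:* (a) Taking $x=x^*\in\mathcal X^*$ in (3) gives $\delta\ge0$, and monotonicity is clear. For $0<t\le1$, the point $x_t=x^*+t(x-x^*)$ satisfies $\Delta(x_t)\le t\Delta(x)$ and $R(x_t)\le tR(x)$. Hence $\delta(t\theta)\ge t\delta(\theta)$. A maximizer in (3) has $R^2\le NGD\theta$. As $\theta\to0$, maximizers therefore accumulate only in $\mathcal X$, where $\Delta\ge0$, and so $\delta(\theta)\to0$.

(b) We have $\langle\nu_i,x-x^*\rangle\le\langle\nu_i,x-P_{\mathcal X_i}[x]\rangle\le\|\nu_i\|d_i(x)$. Thus $-\Delta(x)\le\Lambda R(x)\le\Lambda^2\theta/4+R(x)^2/\theta$.

(c) Otherwise, by (a), there is $\Lambda>0$ with $\delta(\theta)\le\Lambda^2\theta/4$ for all $\theta$. For $x\in\Omega$,
$$-\Delta(x)\le\inf_{\theta>0}\Big(\frac{\Lambda^2\theta}{4}+\frac{R(x)^2}{\theta}\Big)=\Lambda R(x)\le\Lambda\sum_id_i(x).$$
So $x^*\in\mathcal X^*$, an interior point of $\Omega$, minimizes $f+\Lambda\sum_id_i$. The sum rule then produces multipliers, a contradiction. ■

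### D. EVENT-TRIGGERED SUBGRADIENT PROJECTION ALGORITHM

With step-sizes $\alpha(l)>0$ and any $g_i(l)\in\partial f_i(x_i(l))$, the algorithm of [3] is
$$\begin{aligned}z_i(l)&=x_i(l)+h\sum_ja_{ij}(l)\big(\tilde x_{ji}(l)-\tilde x_{ij}(l)\big)-\alpha(l)g_i(l),\\ x_i(l+1)&=P_{\mathcal X_i}[z_i(l)].\end{aligned}\tag{4}$$
Here $\tilde x_{ij}$ is the value last sent from $i$ to $j$. Given thresholds $0\le E_{ij}(l)\le E(l)$, we set $\tilde x_{ij}(0)=x_i(0)$ and
$$\tilde x_{ij}(l)=\begin{cases}x_i(l),&\|x_i(l)-\tilde x_{ij}(l-1)\|\ge E_{ij}(l),\\ \tilde x_{ij}(l-1),&\text{otherwise.}\end{cases}$$
The errors $e_{ij}=\tilde x_{ij}-x_i$ have norm at most $E(l)$. Putting $\hat e_i=h\sum_ja_{ij}(e_{ji}-e_{ij})$, we obtain
$$z_i(l)=\sum_jw_{ij}(l)x_j(l)+\hat e_i(l)-\alpha(l)g_i(l),\qquad\|\hat e_i(l)\|\le2E(l).\tag{5}$$
Define
$$b(l)=\Big\|\sum_i\hat e_i(l)\Big\|,\qquad\varepsilon(l)=G^2\alpha(l)^2+E(l)^2+Db(l).$$

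*Remark 1:* Always $b(l)\le2NE(l)$. As in event-triggered average consensus, $b(l)=0$ in two cases. One is symmetric weights. The other is *broadcast triggers*, meaning that $\tilde x_{ij}$ does not depend on $j$; then the sum vanishes by balance. Broadcast triggers arise whenever $E_{ij}(l)$ does not depend on $j$.

Finally, let $y(l)=\frac1N\sum_ix_i(l)$ and
$$U(l,u)=\sum_i\|x_i(l)-u\|^2=N\|y(l)-u\|^2+\sum_i\|x_i(l)-y(l)\|^2.\tag{6}$$

## III. MAIN RESULTS

### A. COMPARISON WITH INFEASIBLE POINTS

The *block* starting at time $s$ consists of the states $x_i(l)$ with $1\le i\le N$ and $s\le l\le s+B$. Let $H$ be its diameter and let $A=\sum_{l=s}^{s+B-1}\alpha(l)$. Put $\chi=N(B+1)/\mu$ and $C_1=37B\chi N^2$.

*Lemma 2:* Let Assumptions 1 and 2 hold. For every $\bar y$ in the convex hull of the block, $R(\bar y)^2\le NH^2$. Moreover, for every $u\in\Omega$,
$$\begin{aligned}U(s+B,u)\le{}&U(s,u)-\frac{H^2}{2\chi}-2A\Delta(\bar y)\\&+2A\Delta(u)+5BR(u)^2+C_1\sum_{l=s}^{s+B-1}\varepsilon(l),\end{aligned}\tag{7}$$
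and
$$\frac{H^2}{2\chi}+2A\Delta(\bar y)\ge\frac{H^2}{4\chi}+2A|\Delta(\bar y)|-4A\,\delta(16\chi NA).\tag{8}$$

*Proof:* The point $\bar y$ is within $H$ of every state of the block. Since $x_i(s+B)\in\mathcal X_i$, the first assertion follows.

**Step 1:** An identity for one iteration. Omit the argument $l$ and write
$$x_i^+=x_i(l+1),\qquad p_i=x_i^+-\sum_jw_{ij}x_j,\qquad Q(l)=\sum_{i,j}w_{ij}\|x_j-x_i^+\|^2.$$
Expand $\|x_j-u\|^2$ around $x_i^+$, multiply by $w_{ij}$, and sum. Double stochasticity gives
$$U(l+1,u)=U(l,u)-Q(l)+2\sum_i\langle p_i,x_i^+-u\rangle.\tag{9}$$
By convexity, $\sum_i\|p_i\|^2\le Q(l)$.

**Step 2:** The inner products. By (5), $p_i=\Phi_i+\hat e_i-\alpha g_i$ with $\Phi_i=x_i^+-z_i$. Applying (1) with $w=P_{\mathcal X_i}[u]$ gives
$$\langle\Phi_i,x_i^+-u\rangle\le\|\Phi_i\|d_i(u)\le(\|p_i\|+2E+G\alpha)d_i(u).$$
By Young's inequality,
$$2\sum_i\langle\Phi_i,x_i^+-u\rangle\le\tfrac14Q(l)+5R(u)^2+5N(E^2+G^2\alpha^2).$$
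Splitting $x_i^+-u$ at $\bar y$ gives
$$2\sum_i\langle\hat e_i,x_i^+-u\rangle\le4NEH+2Db.$$
The subgradient inequality gives
$$-\langle g_i,x_i^+-u\rangle\le f_i(u)-f_i(x_i)+GH\le f_i(u)-f_i(\bar y)+2GH.$$
The resulting terms linear in $H$ total
$$4N(E+G\alpha)H\le\frac{H^2}{4B\chi}+32B\chi N^2(E^2+G^2\alpha^2).$$
Substitution in (9) yields
$$\begin{aligned}U(l+1,u)\le{}&U(l,u)-\tfrac34Q(l)+\frac{H^2}{4B\chi}\\&+2\alpha(l)\big(\Delta(u)-\Delta(\bar y)\big)+5R(u)^2+C_1\varepsilon(l).\end{aligned}\tag{10}$$

**Step 3:** The diameter. On the $N(B+1)$ pairs $(i,l)$ of the block, join $(j,l)$ to $(i,l+1)$ whenever $w_{ij}(l)>0$. By Assumption 1, this undirected graph is connected. Each edge corresponds to its own term of $\sum_lQ(l)$, with weight at least $\mu$. The Cauchy–Schwarz inequality along a simple path gives
$$H^2\le\chi\sum_{l=s}^{s+B-1}Q(l).$$
Summing (10) now proves (7).

**Step 4:** The sign of $\Delta$. By (3), $\max\{-\Delta(\bar y),0\}\le\delta(\theta)+NH^2/\theta$. Hence $\Delta(\bar y)\ge|\Delta(\bar y)|-2\delta(\theta)-2NH^2/\theta$. Taking $\theta=16\chi NA$ gives (8). ■

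*Remark 2:* When $u$ is a past average, the term $5BR(u)^2$ in (7) can be a large multiple of the decrease $H^2/(2\chi)$. The directions from the last iterate to past iterates are then no longer forced to be obtuse, as they are in [7]. A related multiplicative loss appears in [18], where it lowers the exponent of the rate. The next lemma shows that, in our setting and in fixed dimension, it costs only a constant.

*Lemma 3:* Let $K\ge1$, $\psi_1,\dots,\psi_T>0$ and $S_t=\psi_1+\dots+\psi_t$. Suppose that $r_1,\dots,r_T\in\mathbb R^n$ satisfy
$$S_t+\|r_m\|^2\le\|r_t-r_m\|^2+K\psi_t+Kt\psi_m,\qquad1\le t\le m\le T.\tag{11}$$
Then $\psi_1\le\lambda^{8n+2}S_T/T$, where $\lambda=4(48K)^{2K}$.

*Proof:* **Step 1:** Growth of the partial sums. Taking $m=t$ in (11) gives
$$S_t+\|r_t\|^2\le2Kt\psi_t.\tag{12}$$
Hence $S_{t-1}=S_t-\psi_t\le S_te^{-1/(2Kt)}$. For $t<m$ it follows that
$$\frac{S_m}{S_t}\ge\Big(\frac{m+1}{t+1}\Big)^{1/(2K)}\ge\Big(\frac m{2t}\Big)^{1/(2K)}.\tag{13}$$

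**Step 2:** Choice of times. Let $M_t=S_t/t$ and $J=4n+1$. Suppose, for a contradiction, that $M_T<\lambda^{-2J}\psi_1$. For $1\le j\le2J$, let $t_j$ be the first $t$ with $M_t\le\lambda^{-j}\psi_1$. Put $\sigma_j=S_{t_j}$ and $q_j=r_{t_j}$.

Since $M_t\ge\psi_1/t$, we have $t_j\ge\lambda$. The average decreases at $t_j$, so $\psi_{t_j}\le M_{t_j}$. Since $M_t\ge M_{t-1}/2$, we also have $M_{t_j}\ge\lambda^{-j}\psi_1/2$.

For $j<k$, these facts give $M_{t_k}\le(2/\lambda)M_{t_j}$. As $t_k\ge t_j$ and hence $\sigma_k\ge\sigma_j$, we get $t_k/t_j\ge\lambda/2$. Now (13) and (12) yield
$$\sigma_{j+1}\ge48K\sigma_j,\qquad\|q_j\|^2\le2K\sigma_j.\tag{14}$$
Furthermore, $K\psi_{t_j}+Kt_j\psi_{t_k}\le3K\sigma_j/\lambda\le\sigma_j/2$. Thus (11) gives
$$2\langle q_j,q_k\rangle\le\|q_j\|^2-\sigma_j/2,\qquad j<k.\tag{15}$$

**Step 3:** Nearly obtuse directions. By (15) and the Cauchy–Schwarz inequality,
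$$\max\{\|q_j\|^2,\|q_{j+1}\|^2\}\ge\sigma_j/6.$$
For $1\le i\le J$, let $\hat q_i$ be the longer of $q_{2i-1}$ and $q_{2i}$. Then $\hat q_i\ne0$, and (14) gives
$$\|\hat q_{i+1}\|^2\ge\sigma_{2i+1}/6\ge8K\sigma_{2i}\ge4\|\hat q_i\|^2.$$
Let $\Gamma$ be the Gram matrix of the unit vectors $\hat q_i/\|\hat q_i\|$. By (15), for $i<k$,
$$\Gamma_{ik}\le\frac{\|\hat q_i\|}{2\|\hat q_k\|}\le2^{-(k-i)-1}.$$

**Step 4:** A rank bound. The positive entries in each row of $\Gamma$, including the diagonal, sum to at most $2$. The sum of all entries is nonnegative because $\Gamma\succeq0$. Therefore
$$\sum_{i,k}\Gamma_{ik}^2\le\sum_{i,k}|\Gamma_{ik}|\le4J.$$
Since $\Gamma$ has at most $n$ nonzero eigenvalues,
$$J^2=(\operatorname{tr}\Gamma)^2\le n\operatorname{tr}(\Gamma^2)\le4nJ.$$
This contradicts $J=4n+1$. ■

### B. CONSENSUS AND OPTIMIZATION OF THE STATES

We begin with a qualitative result, which adapts to (4) the convergence to the optimal set studied in [4].

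*Theorem 1 (Consensus and optimality):* Let Assumptions 1 and 2 hold. Suppose that $\alpha(l)\to0$, $\sum_l\alpha(l)=\infty$ and $E(l)^2+b(l)=o(\alpha(l))$. Then, for all $i,j$,
$$\|x_i(l)-x_j(l)\|\to0,\qquad\operatorname{dist}(x_i(l),\mathcal X^*)\to0.$$

*Proof:* **Step 1:** A recursion. Fix $s_0\in\{0,\dots,B-1\}$. Let $H_k$ and $A_k$ belong to the block starting at $s_k=s_0+kB$, and put $V_k=\min_{u\in\mathcal X^*}U(s_k,u)$. Use (7) and (8) with a minimizing $u$ and $\bar y=y(s_k)$. Since $A_k\to0$ and $\varepsilon(l)=o(\alpha(l))$, Lemma 1(a) gives, for large $k$,
$$V_{k+1}\le V_k-2A_k\big(H_k^2+|\Delta(y(s_k))|-o(1)\big).$$

**Step 2:** Compactness. We have $R(y(s_k))^2\le NH_k^2$ and $V_k\le N\operatorname{dist}(y(s_k),\mathcal X^*)^2+NH_k^2$. The common zeros of $R$ and $\Delta$ in the compact set $\Omega$ form $\mathcal X^*$. Hence, for each $\gamma>0$, there is $\gamma'>0$ such that $V_k\ge\gamma$ implies $H_k^2+|\Delta(y(s_k))|\ge\gamma'$.

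For large $k$, it follows that $V_{k+1}\le V_k-\gamma'A_k$ if $V_k\ge\gamma$, and $V_{k+1}\le2\gamma$ otherwise. Since $\sum_kA_k=\infty$, eventually $V_k\le2\gamma$. Thus $V_k\to0$ for every $s_0$, which proves both limits. ■

For the rates, suppose that $\kappa\ge1$ and
$$L\ge2B,\qquad\kappa^{-1}\alpha(L)\le\alpha(l)\le\kappa\alpha(L)\quad\text{for }L/2\le l\le L.\tag{16}$$
Every step-size $(l+1)^{-\gamma}$ with $0\le\gamma\le1$ satisfies the ratio condition with $\kappa=2$. Define
$$\rho(L)=\frac1{\alpha(L)}\Big(\frac{D^2}L+\max_{L/2\le l\le L}\varepsilon(l)\Big).$$

*Theorem 2 (Upper bound):* Let Assumptions 1 and 2 and condition (16) hold. There is a constant $C$, depending only on $N,B,\mu,\kappa$, such that for all $i,j$,
$$|f(x_i(L))-f^*|+\frac{\|x_i(L)-x_j(L)\|^2}{\alpha(L)}\le C^n\big[\delta(\alpha(L))+\rho(L)\big].\tag{17}$$

*Proof:* The positive constants $c,C_2,C_3$ below depend only on $N,B,\mu,\kappa$.

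**Step 1:** Count blocks backward from $L$. Let $\bar\alpha=\alpha(L)$ and $T=\lfloor L/(2B)\rfloor$, so that $T\ge L/(4B)$. Put $y_t=y(L-tB)$ and $U_t(u)=U(L-tB,u)$. For $1\le t\le T$, let $H_t$ and $A_t$ belong to the block starting at $L-tB$. Define
$$\eta=\bar\alpha\,\delta(\bar\alpha)+\max_{L/2\le l\le L}\varepsilon(l),\qquad\psi_t=H_t^2+\bar\alpha|\Delta(y_t)|+\eta.$$
By (16), $B\bar\alpha/\kappa\le A_t\le B\kappa\bar\alpha$. By Lemma 1(a), $\delta(16\chi NA_t)\le16\chi NB\kappa\,\delta(\bar\alpha)$. Therefore (7) and (8), with $\bar y=y_t$, give for all $u\in\Omega$
$$U_{t-1}(u)\le U_t(u)-c\psi_t+C_2\big(\bar\alpha|\Delta(u)|+R(u)^2+\eta\big).\tag{18}$$

**Step 2:** Compare with a minimizer. Let $S_t=\psi_1+\dots+\psi_t$. Summing (18) with $u\in\mathcal X^*$ gives $cS_T\le ND^2+C_2T\eta$. Thus
$$S_T/T\le C_3\bar\alpha\big[\delta(\bar\alpha)+\rho(L)\big].\tag{19}$$

**Step 3:** Compare with past averages. For $u=y_m$, the last bracket in (18) is at most $N\psi_m$. Sum (18) over the blocks $1,\dots,t$ and use (6) at both ends:
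$$N\|y_0-y_m\|^2+cS_t\le N\|y_t-y_m\|^2+N\psi_t+C_2Nt\psi_m.$$
This is (11) with $r_t=\sqrt{N/c}\,(y_t-y_0)$ and $K=\max\{1,N/c,C_2N/c\}$. Lemma 3 and (19) yield
$$\psi_1\le\lambda^{8n+2}C_3\bar\alpha\big[\delta(\bar\alpha)+\rho(L)\big].$$

**Step 4:** Return to the agents. The states at time $L$ belong to block $1$. Hence
$$\|x_i(L)-x_j(L)\|\le H_1,\qquad|\Delta(x_i(L))|\le|\Delta(y_1)|+NGH_1.$$
Also $2G\bar\alpha H_1\le G^2\bar\alpha^2+H_1^2\le\psi_1$. The left side of (17) is therefore at most $(1+N)\psi_1/\bar\alpha$, and (17) follows. ■

*Theorem 3 (Lower bound for every problem):* Under the hypotheses of Theorem 2, there is a constant $C'$, depending only on $N,B,\mu,\kappa$, such that for every $i$,
$$\max_{L/2\le l\le L}\big(f^*-f(x_i(l))\big)\ge\frac2{5\kappa}\,\delta(\alpha(L))-C'\rho(L).\tag{20}$$

*Proof:* **Step 1:** Choose the comparison point. Keep the notation of the preceding proof. Let $\theta=2\bar\alpha/(5\kappa)$, and let $u$ attain the maximum in (3). Since $5B\le2A_t/\theta$,
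$$2A_t\Delta(u)+5BR(u)^2\le-2A_t\delta(\theta).$$

**Step 2:** Sum over the blocks. Apply (7) with $\bar y=x_i(L-tB)$, discard the term $-H_t^2/(2\chi)$, and sum:
$$2\sum_{t=1}^TA_t\big[\Delta(x_i(L-tB))+\delta(\theta)\big]\le ND^2+C_1BT\max_{L/2\le l\le L}\varepsilon(l).$$
We have $\sum_tA_t\ge BT\bar\alpha/\kappa$ and $BT\ge L/4$. Hence some $t$ satisfies $-\Delta(x_i(L-tB))\ge\delta(\theta)-C'\rho(L)$. Finally, Lemma 1(a) gives $\delta(\theta)\ge\frac2{5\kappa}\delta(\bar\alpha)$. ■

*Theorem 4 (Optimization rate):* Let Assumptions 1 and 2 hold and let $\alpha(l)=1/\sqrt{l+1}$. Suppose that $E(l)=O(1/l)$, or that $E(l)=O(1/\sqrt l)$ with symmetric weights or broadcast triggers.

(a) If (2) has multipliers, then for all $i,j$,
$$|f(x_i(L))-f^*|=O(1/\sqrt L),\qquad\|x_i(L)-x_j(L)\|=O(1/\sqrt L).$$

(b) If (2) has no multipliers, then for every $i$,
$$\max_{L/2\le l\le L}|f(x_i(l))-f^*|\asymp\delta(1/\sqrt L),\qquad\sqrt L\,\delta(1/\sqrt L)\to\infty.$$

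Consequently, $|f(x_i(L))-f^*|=O(1/\sqrt L)$ if and only if (2) has multipliers. The implied constants may depend on the problem, its dimension, and the network and threshold parameters.

*Proof:* By Remark 1, $\varepsilon(l)=O(1/l)$, so $\rho(L)=O(1/\sqrt L)$. Part (a) follows from Theorem 2 and Lemma 1(b).

For (b), Lemma 1(c) gives the stated limit, and hence $\rho(L)=o(\delta(1/\sqrt L))$. By Lemma 1(a), $\delta(\alpha(l))\asymp\delta(1/\sqrt L)$ uniformly for $L/2\le l\le L$. Theorem 2, applied at each such $l$, gives the upper estimate. Theorem 3 gives the lower estimate. ■

*Remark 3:* The common-set problem analyzed in [3] always falls under (a), and differentiability of the costs is not needed. Part (a) also covers the regularity condition $\operatorname{dist}(x,\mathcal X)\le cR(x)$ on $\Omega$. Indeed, that condition gives $-\Delta\le NGcR$, hence $\delta(\theta)=O(\theta)$, and Lemma 1(c) applies.

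## IV. ANALYTICAL EXAMPLES

Unless stated otherwise, $\alpha(l)=1/\sqrt{l+1}$ and $E(l)=O(1/l)$.

*Example 1 (The rate in Theorem 4(a) is attained):* Let $N=2$, $\mathcal X_1=\mathcal X_2=[0,1]$, $f_1(x)=2x$ and $f_2(x)=-x$. By (5), for $l\ge1$,
$$f(x_2(l+1))-f^*=x_2(l+1)\ge\min\{1,\alpha(l)-2E(l)\}.$$
The right side has order $1/\sqrt l$.

*Example 2 (Every exponent in $(0,1/2)$ occurs):* For $q>1$, let
$$\mathcal X_1=\{(t,s)\in[-1,1]^2:s\ge|t|^q\},\qquad\mathcal X_2=[-1,1]\times\{0\},$$
and $f_1=f_2=-t/2$. Then $\mathcal X=\{0\}$ and $f^*=0$.

For $0\le t\le1$ we have $R(t,0)\le t^q$, so $\delta(\theta)\ge t-t^{2q}/\theta$. Conversely, the projection $(t',s')$ of any point $(t,s)$ onto $\mathcal X_1$ satisfies $|t'|^q\le s'\le2R(t,s)$, so $t\le R+(2R)^{1/q}$. Optimizing both estimates gives $\delta(\theta)\asymp\theta^{1/(2q-1)}$ as $\theta\to0$. By Lemma 1(b) there are no multipliers, and Theorem 4(b) gives
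$$\max_{L/2\le l\le L}|f(x_i(l))-f^*|\asymp L^{-1/(4q-2)}.$$
Thus, for different local sets, the absolute error of the states need not be $O(\ln L/\sqrt L)$. Theorem 2 also identifies a better step-size here: $\alpha(l)=(l+1)^{-1+1/(2q)}$ gives error $O(L^{-1/(2q)})$.

*Example 3 (The factor $C^n$ cannot be subexponential):* Fix $p\ge2$ and $n=3p$. For infinitely many $L$, we construct a problem with $N=3$, $B=1$, $\mu=10^{-4}/3$, $G=\Lambda=1$, $D=6$ and $E\equiv0$ such that
$$f(x_1(L))-f^*\ge2^{p-8}/\sqrt L.\tag{21}$$
For these data, the bracket in (17) is at most an absolute constant times $1/\sqrt L$.

**Step 1:** The matrices. For a large integer $m$, let $s_j=16^{j-1-m}$ and $\Sigma=\operatorname{diag}(s_1,\dots,s_p)$. Let $M_1$ and $M_2$ be block diagonal $p\times p$ matrices built from
$$\begin{bmatrix}65&-8\\-8&1\end{bmatrix}.$$
The blocks occupy the coordinates $(1,2),(3,4),\dots$ in $M_1$ and $(2,3),(4,5),\dots$ in $M_2$. Unpaired coordinates have diagonal entry $1$. All eigenvalues lie in $[1/66,66]$. With $\omega=10^{-4}$, put
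$$F_i=\frac9{1-\omega^2}\,\Sigma(M_i-\omega M_{3-i})\Sigma,\qquad i=1,2.$$
Then $\Sigma^2/16\preceq F_i\preceq\beta I$, where $\beta=600s_p^2\le1/2$ for large $m$. Define $J_i=((I-F_i)^{-1}-I)^{1/2}$, so that $F_i\preceq J_i^2\preceq I$.

**Step 2:** The problem. Intersect the three subspaces
$$\{(\xi,J_1\xi,0)\},\qquad\{(\xi,0,J_2\xi)\},\qquad\{(\xi,0,0)\},\qquad\xi\in\mathbb R^p,$$
with the ball of radius $2$ about the origin to obtain $\mathcal X_1,\mathcal X_2,\mathcal X_3$. Let $f_1=f_2=0$ and $f_3(x)=\langle(0,v,0),x\rangle$, where the unit vector $v$ is chosen below. Then $\mathcal X=\{0\}$, and $\nu_1=\nu_2=0$, $\nu_3=-(0,v,0)$ are multipliers.

Run phases $j=1,\dots,p-1$ of lengths $s_{j+1}^{-2}$. Their total length $L$ lies in $[256^{m-1},256^m]$. Take $w_{12}=w_{21}=0$ and $w_{i3}=w_{3i}=\omega_i$, where $(\omega_1,\omega_2)=(1/3,\omega/3)$ in odd phases and $(\omega/3,1/3)$ in even phases. Let $\xi_i$ be the first component of $x_i$, and start from the points $x_i(0)\in\mathcal X_i$ with $\xi_i(0)=(1,0,\dots,0)^T$.

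**Step 3:** The mean dynamics. The projection of agent $3$ removes its gradient, so the trajectory does not depend on $v$. All states have norm at most $\sqrt2$, so the ball is inactive. Since $(I+J_i^2)^{-1}=I-F_i$, the algorithm reads
$$\xi_i^+=\sum_kw_{ik}\xi_k-\omega_iF_i\xi_3\quad(i=1,2),\qquad\xi_3^+=\sum_kw_{3k}\xi_k.$$
The mean obeys $\bar\xi^+=\bar\xi-\Sigma M\Sigma\,\xi_3$, where $M=M_1$ in odd phases and $M=M_2$ in even phases.

The two mixing matrices are symmetric and contract deviations from the mean by a fixed factor. Hence $\|\xi_i-\bar\xi\|=O(\beta)$ at all times. Define $\zeta^+=(I-\Sigma M\Sigma)\zeta$ with $\zeta(0)=\bar\xi(0)$. Since $0\preceq\Sigma M\Sigma\preceq\beta I$,
$$\|\xi_1(L)-\zeta(L)\|=O(\beta+L\beta^2)\to0\qquad(m\to\infty).\tag{22}$$

**Step 4:** Amplification. Put $u=\Sigma\zeta$. By the block structure, all coordinates beyond $j$ vanish at the start of phase $j$. During that phase,
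$$u_j^+=(1-65s_j^2)u_j+8s_j^2u_{j+1},\qquad u_{j+1}^+=(1-s_{j+1}^2)u_{j+1}+8s_{j+1}^2u_j.$$
Suppose that $u_j=a>0$ at the start of the phase. Both coordinates stay nonnegative, and $u_j\ge(1-65/256)a\ge a/2$ throughout. At the end of the phase, $u_{j+1}\ge4a(1-e^{-1})\ge2a$.

By induction, $\|\Sigma\zeta(L)\|\ge2^{p-1}s_1$. Since $\|\Sigma\|=16^{p-1}s_1$, (22) gives $\|\Sigma\xi_1(L)\|\ge2^{p-2}s_1$ for large $m$. Choose $v$ in the direction of $J_1\xi_1(L)$. Then
$$f(x_1(L))=\|J_1\xi_1(L)\|\ge\tfrac14\|\Sigma\xi_1(L)\|\ge2^{p-4}s_1.$$
As $s_1\ge1/(16\sqrt L)$, this proves (21).

*Example 4 (The states need not have a limit):* Let $N=3$, $h=1/2$, $E(l)=1/(l+1)$, $\mathcal X_i=[-2,2]$ and $f_i(x)=\frac12\operatorname{dist}(x,[-1,1])^2$. At each time use one of the two directed $3$-cycles with unit weights. With indices modulo $3$, give one positive threshold to all pairs $(i+1,i)$ and another to all pairs $(i,i+1)$. Start all agents at $-5/4$.

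By symmetry, the agents share one state $y(l)$, and there are only two stored values, $\tilde x_{i+1,i}$ and $\tilde x_{i,i+1}$. The first step gives $y(1)=-1$. While $y(l)\in[-1,1]$,
$$y(l+1)=y(l)\pm d(l)/2,$$
where $d(l)$ is the distance between the stored values and the orientation of the cycle selects the sign. A threshold in $(0,E(l)]$ can force the refresh of a stored value with nonzero error. It can also prevent the refresh of one with error below $E(l)$.

At each time $l\ge1$ we refresh exactly one of the two values, so $d(1)=1/4$. At time $l+1$, keep the older value if $y$ has just moved away from it and $3d(l)/2<E(l+1)$; then $d(l+1)=3d(l)/2$. Otherwise keep the newer value; then $d(l+1)=d(l)/2$. In both cases $0<d(l+1)<E(l+1)$, and the value kept lies behind the last move.

As long as the direction of motion is unchanged, we therefore have
$$d(l+1)\ge\min\{3d(l)/2,\;E(l+1)/3\}.$$
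If the direction were kept forever, then eventually $d(l)\ge E(l)/3$, and the moves would have infinite sum. So we can move up until $y\ge1/2$, then down until $y\le-1/2$, and repeat indefinitely. Each move is shorter than $1/4$, so $y$ stays in $[-1,1]$.

Assumptions 1–7 of [3] hold in this example, but the states do not converge. Thus convergence to $\mathcal X^*$ in Theorem 1 cannot be strengthened to the single limit asserted in [3, Theorem 3].

## V. CONCLUSION

For compact convex local sets in a fixed dimension, over balanced, uniformly jointly connected digraphs, the penalty gap controls the objective error of the event-triggered subgradient method from above and from below. With the step-size $1/\sqrt{l+1}$ and thresholds $O(1/l)$, the states have absolute objective error $O(1/\sqrt L)$ exactly when Lagrange multipliers exist. Otherwise their largest error on $[L/2,L]$ has order $\delta(1/\sqrt L)$. For different local sets, the constant must be exponential in the dimension. Its dependence on $N$, $B$ and $\mu$ in our proof is large, and the best such dependence remains open.
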